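\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\prop}{\mathsf{PROP}}

\title{Autonomous choice of bundles: constant loss under an agreed order,
logarithmic loss under an imposed one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible items among $n$ agents with known additive
valuations and item values in $[0,1]$. The agents arrive one at a time. Before
each arrival the remaining items are partitioned into one part per remaining
agent, and the arriving agent takes a part she values most, breaking ties
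arbitrarily. Gupta, Jain, Seetharaman and Zehavi (2026) guarantee each agent her
proportional share minus $O(\log n)$, provided that the mechanism chooses the
arrival order, or that the order is known and either all shares are large or all
values are positive.

We show that every instance has an arrival order, fixed before anyone picks,
under which the guarantee is $\prop-O(1)$. This order is computable in
quasi-polynomial time. In randomized polynomial time we obtain, with high
probability, an order with guarantee $\prop-O(\sqrt{\log n})$. When the order
cannot be chosen, we achieve $\prop-O(\log n)$ in polynomial time with no
condition on the shares and no knowledge of the order. Over general instances
this is asymptotically optimal, even for a known order and binary valuations.
\end{abstract}

\section{Introduction}

Proportionality asks that each of $n$ agents receive at least a $1/n$ fraction of
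her value for all the items. With indivisible items and additive valuations, it
can be met up to one item by a mechanism that decides who gets which bundle.
Gupta, Jain, Seetharaman and Zehavi~\cite{GJSZ} asked what remains possible when
the mechanism only forms the bundles, and the agents choose among them.

An instance has agents $[n]$, items $[m]$, and additive valuations
$v_1,\dots,v_n$ with $0\le v_i(g)\le1$ for every item $g$. The mechanism knows the
valuations. The proportional share of agent $i$ is $\prop_i=v_i([m])/n$.

We use the dynamic partitioning model of~\cite{GJSZ}. When $r$ agents remain, the
mechanism displays a \emph{menu}: a partition of all remaining items into exactly
$r$ possibly empty parts. The next agent takes a part of maximum value to her and
leaves. We say that the \emph{loss} is at most $c$ if every agent $i$ obtains at
least $\prop_i-c$, however the ties are broken. Logarithms are in base two unless
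written as $\ln$.

\subsection{Our contribution}

The main result of~\cite{GJSZ} is a loss of $O(\log n)$, and it comes in three
forms.
\begin{itemize}
\item If the order is known and all values are positive, the loss is at most
$\lceil\log n\rceil$ (their Theorem~1.3).
\item If the order is known and, for every $i$, the $i$-th agent has share at
least $2\lceil\log i\rceil+2$, then the $i$-th agent loses at most
$2\lceil\log i\rceil+1$ (their Theorem~1.4).
\item Every instance has an order under which the $i$-th agent loses at most
$2\lceil\log i\rceil+2$ (their Theorem~1.8).
\end{itemize}
They ask whether constant loss is attainable, possibly beyond polynomial time, or
whether some instances and orders force unbounded loss. We show that for general
instances the answer depends on who chooses the order. The optimal worst-case loss
is $O(1)$ if the mechanism chooses it, and $\Theta(\log n)$ if it is imposed.

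\subsubsection*{A lower bound for imposed orders}

\begin{theorem}\label{thm:lower}
For every $n>2^{27}$ there are an instance with binary valuations and a known
arrival order with the following property. Against every mechanism, ties can be
broken so that some agent $i$ with $\prop_i\ge(\log n)/216$ obtains value $0$.
\end{theorem}

Most agents in this instance have tiny shares. The theorem therefore says nothing
about imposed orders in which every share is large or every value is positive.

\subsubsection*{Arbitrary arrival orders}

Our first algorithm matches Theorem~\ref{thm:lower} up to a constant factor. It
needs none of the assumptions listed above, and it is not even told who will pick
next.

\begin{theorem}\label{thm:any}
There is a deterministic polynomial-time mechanism, using no information about
the arrival order, such that in every instance the agent $a$ who arrives $i$-th
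obtains at least
\[
\prop_a-O\Bigl(1+\log\frac{n}{n-i+1}\Bigr).
\]
This holds even if the agents before her take arbitrary parts.
\end{theorem}

Since $n/(n-i+1)\le i$, this recovers the bounds of all three theorems above up
to a constant factor. In~\cite{GJSZ}, a single agent with a small share can
invalidate the guarantees of everyone after her.

\subsubsection*{An agreed arrival order}

Our main result removes the logarithm from Theorem~1.8 of~\cite{GJSZ}. As in that
theorem, the whole order is announced before the first pick.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that every instance has an arrival order
and a mechanism under which each agent $i$ obtains at least $\prop_i-c$. They can
be computed deterministically in time $n^{O(\log n)}$ times a polynomial in the
input size, after which each menu takes polynomial time.
\end{theorem}

\begin{theorem}\label{thm:poly}
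There is a randomized polynomial-time algorithm that, given any instance, outputs
an arrival order and a polynomial-time mechanism. With probability at least
$1-e^{-n}$, their loss is $O(\sqrt{\log n})$.
\end{theorem}

These improvements are asymptotic. We have not optimized the constants, and the
value of $c$ given by our proof is very large.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects basic facts and Section~\ref{sec:related}
discusses earlier work. Section~\ref{sec:any} proves Theorem~\ref{thm:any},
Section~\ref{sec:agreed} proves Theorems~\ref{thm:main} and~\ref{thm:poly}, and
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. These three sections are
independent. Appendix~\ref{app:disc} contains the discrepancy estimate used in
Section~\ref{sec:any}.

\section{Preliminaries}\label{sec:prelim}

In Round-Robin, agents $1,\dots,n$ repeatedly take turns selecting a most valuable
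remaining item. Following~\cite{GJSZ}, we view the outcome as a matrix whose entry
in row $s$ and column $j$ is the $s$-th pick of agent $j$. We extend every column
indefinitely with dummy items of value zero to everyone. Dummies are omitted when
a menu is displayed.

Let $c_i(s)$ be the value to agent $i$ of her own $s$-th pick, and put $c_i(0)=1$.
The sequence $c_i$ is non-increasing and eventually zero. Every item below row $s$
was available when $i$ made her $s$-th pick, so for all $s\ge0$,
\begin{equation}\label{eq:rr}
v_i(g)\le c_i(s)\quad\text{for every item $g$ in a row $s'>s$.}
\end{equation}
Summing over each column and averaging over the columns gives
\begin{equation}\label{eq:prop}
\prop_i\le 1+\sum_{s\ge1}c_i(s).
\end{equation}
Neither inequality depends on the arrival order.

The next lemma is greedy load balancing. It lets us direct an agent to a bundle
that is only better than the \emph{average} alternative.

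\begin{lemma}\label{lem:steer}
Let $A,A_1,\dots,A_t$ be disjoint bundles whose items have value at most $1$ under
a non-negative additive valuation $v$. If $v(A)>1+\frac1t\sum_j v(A_j)$, then
$A_1\cup\dots\cup A_t$ can be repartitioned in polynomial time into $t$ parts,
each of value less than $v(A)$.
\end{lemma}

\begin{proof}
Start with $t$ empty parts and add each item to a part of least current value.
Before the addition that part is worth at most $\frac1t\sum_jv(A_j)$, and the item
adds at most $1$.
\end{proof}

\section{Related work}\label{sec:related}

The closest work is~\cite{GJSZ}, and we know of no later improvement of its
bounds. We take three ideas from it: working with the Round-Robin matrix, removing
top rows to make later bundles unattractive, and rebundling temporarily for a
single pick. That paper also shows that a partition in which every part is good
for every agent may have to lose $\Omega(\sqrt n)$. This builds on the multicolor
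discrepancy lower bound of Manurangsi and Meka~\cite{MM} and matches the upper
bounds in~\cite{DS,MS}. Arunachaleswaran, Barman and Rathi~\cite{ABR} study the
related task of dividing fairly when one agent, whose valuation is unknown,
chooses first.

Theorem~\ref{thm:any} uses the partial coloring lemma of Lovett and
Meka~\cite{LM}, in the deterministic form of Levy, Ramadas and
Rothvoss~\cite{LRR}, and the recursive splitting of Doerr and
Srivastav~\cite{DS}. Row-dependent discrepancy bounds also appear in recent work
on fair division among groups~\cite{SSCK}. Our potential is a reciprocal barrier
in the style of Batson, Spielman and Srivastava~\cite{BSS}. Related potentials
have been used for discrepancy minimization~\cite{BLV,PV}.

To compute the order in Theorems~\ref{thm:main} and~\ref{thm:poly}, we find dense
subgraphs by intersecting a few neighborhoods. This is a known technique; see
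Feige and Seltser~\cite{FS} and the survey of dependent random choice by Fox and
Sudakov~\cite{FoxS}. We prove the version that we need.

\section{When the arrival order is arbitrary}\label{sec:any}

Here we prove Theorem~\ref{thm:any}. The menus come from the following consequence
of partial coloring, proved in Appendix~\ref{app:disc}.

\begin{lemma}\label{lem:disc}
There is an absolute constant $K\ge1$ with the following property. Given additive
functions $u_1,\dots,u_s$ on a set $U$, with item values in $[0,1]$, and an
integer $r\ge1$, one can partition $U$ into $r$ parts in deterministic polynomial
time so that every part $B$ satisfies
\[
|u_\ell(B)-u_\ell(U)/r|\le K\sqrt\ell\qquad\text{for all }\ell\in[s].
\]
\end{lemma}

\paragraph{Algorithm overview.}
We keep each remaining agent's average value for the parts above a slowly falling
target. Agents close to their targets are balanced most accurately. One further
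function, a weighted average of the valuations, is balanced to within a constant.

Put $C=8K^2$ and $b_r=1+C\sum_{j=r}^{n-1}1/j$. When $r$ agents and the item set
$U$ remain, the \emph{surplus} of a remaining agent $a$ is
\[
t_a=v_a(U)-r(\prop_a-b_r).
\]
If $r=1$, the menu is $\{U\}$. Otherwise the mechanism proceeds as follows.
\begin{enumerate}
\item Relabel the remaining agents as $1,\dots,r$ so that $t_1\le\dots\le t_r$,
and set $s_a=\frac{r-1}{r}t_a+C$.
\item Let $u_1=\bigl(\sum_a s_a^{-2}v_a\bigr)\big/\sum_a s_a^{-2}$, and let
$u_{a+1}=v_a$ for $a\in[r]$.
\item Display the partition that Lemma~\ref{lem:disc} gives for
$u_1,\dots,u_{r+1}$.
\end{enumerate}

\paragraph{Analysis of the guarantee.}
The mechanism maintains one invariant.

\begin{lemma}\label{lem:barrier}
Whoever arrives and whichever parts are taken, the surpluses of the remaining
agents are positive and satisfy $\sum_a 1/t_a\le1$.
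\end{lemma}

\begin{proof}
Initially every surplus equals $n$. Suppose that the claim holds with $r\ge2$
agents, and that a part $B$ is taken. Write $\delta_a=v_a(B)-v_a(U)/r$. Since
$b_{r-1}=b_r+C/(r-1)$, the new surplus is
\[
t_a'=v_a(U\setminus B)-(r-1)(\prop_a-b_{r-1})=s_a-\delta_a.
\]
We bound the sum of $1/t'_a$ over all $r$ agents, so it does not matter who has
left.

The surpluses are sorted, so $a/t_a\le\sum_{a'\le a}1/t_{a'}\le1$. Hence
$s_a\ge a/2+8K^2$, and Lemma~\ref{lem:disc} gives
\[
\delta_a^2\le K^2(a+1)\le2K^2s_a\le s_a^2/4.
\]
Thus $t'_a\ge s_a/2>0$, and
\[
\frac1{t'_a}
=\frac1{s_a}+\frac{\delta_a}{s_a^2}+\frac{\delta_a^2}{s_a^2(s_a-\delta_a)}
\le\frac1{s_a}+\frac{\delta_a}{s_a^2}+\frac{4K^2}{s_a^2}.
\]
The bound for $u_1$ says that $\sum_a\delta_a/s_a^2\le K\sum_a1/s_a^2$. Therefore
\[
\sum_a\frac1{t'_a}
\le\sum_a\Bigl(\frac1{s_a}+\frac{5K^2}{s_a^2}\Bigr)
\le\sum_a\frac1{s_a-5K^2}
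\le\sum_a\frac1{\frac{r-1}{r}t_a+1}
=\sum_a\varphi(1/t_a),
\]
where $\varphi(y)=y/(\frac{r-1}{r}+y)$. This function is increasing and concave
for $y\ge0$, so the last sum is at most $r\varphi(1/r)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
When agent $a$ arrives in position $i$, there are $r=n-i+1$ parts. Her favorite is
worth at least $v_a(U)/r$, which exceeds $\prop_a-b_r$ because $t_a>0$. Finally,
$b_r\le1+C(1+\ln(n/r))$.
\end{proof}

\section{When the arrival order is agreed in advance}\label{sec:agreed}

Theorems~\ref{thm:main} and~\ref{thm:poly} are two cases of the following
trade-off.

\begin{theorem}\label{thm:tradeoff}
For every instance and every integer $T\ge1$, there are an arrival order and a
mechanism with loss $O(1+(\log n)/T)$. Up to factors polynomial in the input size,
they can be computed deterministically in time $n^{O(T)}$, or with probability at
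least $1-e^{-n}$ in time $2^{O(T^2)}$. Each menu then takes polynomial time.
\end{theorem}

\paragraph{Algorithm overview.}
Giving every agent a unique favorite can cost one item each time the number of
remaining agents halves. We avoid this by letting a large \emph{pool} of agents
choose freely among a common set of bundles. The bundles of later agents are
protected by trimming a constant number of items from each.

A pool agent is in trouble only if she finds all remaining pool bundles poor. We
keep a \emph{reserve} of bundles for such agents. If many agents can get into
trouble, then many agents dislike the same large set of bundles. From such a set
we build a \emph{ladder}: a sequence in which every agent can be given a unique
favorite with no accumulating cost. A ladder placed at the end is thus long enough
to pay for the reserve, and only a constant number of trimming levels is needed.
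For small $T$ we may fail to find a short ladder. In that case we postpone a
$2^{-T}$ fraction of the agents and repeat.

We use the parameters
\[
\Delta=2^{17},\quad \eta=2^{-17},\quad w=2^{36},\quad k=3w,\quad
R=1+\Bigl\lfloor\frac{\log n}{T}\Bigr\rfloor,\quad L=Rk.
\]
Note that $\eta w>2\Delta+4$.

\subsection{Classes, stages and tokens}

We first find, for each agent, a range of rows in which her own items have almost
equal value. The \emph{class} of agent $i$ is the least $h\ge0$ with
\[
c_i((h+1)L)\ge(1-1/k)\,c_i(hL).
\]
It exists because $c_i$ is eventually zero. Her \emph{window} consists of rows
$hL+1,\dots,(h+1)L$, and her \emph{unit} is $\gamma_i=c_i(hL)$.

\begin{lemma}\label{lem:window}
The items of column $i$ below the window of $i$ are worth at least $\prop_i-1-kL$
to her.
\end{lemma}

\begin{proof}
By the minimality of her class $h$, we have $c_i(h'L)\le(1-1/k)^{h'}$ for all
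$h'\le h$. So the first $(h+1)L$ items of her column are worth at most
$L\sum_{h'\ge0}(1-1/k)^{h'}=kL$. Now apply~\eqref{eq:prop}.
\end{proof}

Before anyone arrives, we give each agent $j$ a \emph{planned bundle} contained in
column $j$. She may end up taking someone else's. Items in no planned bundle are
ignored until the end of the proof.

Agents with $\gamma_i=0$ come last and have empty planned bundles. By
Lemma~\ref{lem:window}, their shares are at most $1+kL$. We remove them from their
classes, and serve the classes in increasing order of $h$.

A class is served in \emph{stages}. The first stage is given the whole class and
the first $k$ rows of its window. A stage given a set $V$ of agents serves all of
them, except possibly for at most $2^{-T}|V|$ \emph{postponed} agents. These form
the next stage, which uses the next $k$ rows. Since $n2^{-RT}<1$, a class has at
most $R$ stages, and all their rows lie in its window.

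From now on fix a stage, with agent set $V$ of size $\nu$ and rows
$a+1,\dots,a+k$. The items in these rows are called \emph{tokens}. For $j\in[n]$,
let $D_j$ be the part of column $j$ below row $a+k$. The planned bundle of an agent
$j$ served in this stage will be $D_j$ together with some tokens of column $j$.
The planned bundle of any agent $j$ served after this stage is a subset of $D_j$.

While discussing the stage, we divide the valuation of each $i\in V$ by
$\gamma_i$. This does not affect her choices. By~\eqref{eq:rr}, every item below
row $a$ is now worth at most $1$ to her, and each token in her own column is worth
at least $1-1/k$. Put $d_i=v_i(D_i)$. Applying~\eqref{eq:rr} row by row gives
$v_i(D_j)\le d_i+1$ for all $j\in[n]$. Hence, for $i\in V$, $j\in[n]$ and
$0\le\ell\le k$,
\begin{align}
v_i(A)&\le d_i+\ell+1
&&\text{if $A$ is a subset of $D_j$ plus at most $\ell$ tokens,}\label{eq:up}\\
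v_i(A)&\ge d_i+\ell-1
&&\text{if $A$ is $D_i$ plus $\ell$ tokens of column $i$.}\label{eq:own}
\end{align}

\subsection{Rejections and ladders}

For each $j\in V$, fix two disjoint sets $W_j^1,W_j^2$ of $w$ tokens in column
$j$, and let $B_j=D_j\cup W_j^1\cup W_j^2$. For $i,j\in V$ and $e\in\{1,2\}$, say
that
\begin{align*}
&i\text{ \emph{rejects} }j&&\text{if }v_i(B_j)<d_i+2w-\Delta,\\
&i\text{ \emph{$e$-rejects} }j&&\text{if }v_i(D_j\cup W_j^e)<d_i+w-(\Delta-1)/2.
\end{align*}
By~\eqref{eq:own}, nobody rejects herself. If $i$ rejects $j$, then she
$e$-rejects $j$ for at least one $e$, because
\[
v_i(D_j\cup W_j^1)+v_i(D_j\cup W_j^2)=v_i(B_j)+v_i(D_j)<2d_i+2w-\Delta+1.
\]
This is why we use two sets of tokens: one of them can be trimmed without
destroying the rejection.

\begin{definition}
A \emph{ladder} of type $e$ is a sequence $x_t,y_t,x_{t-1},y_{t-1},\dots,x_1,y_1$
of distinct agents of $V$ in which each $x_s$ $e$-rejects at least $2^{-11}s$ of
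the agents $y_1,\dots,y_s$.
\end{definition}

\begin{lemma}\label{lem:ladder}
Let $X,Y\subseteq V$ have size $p\ge1$, and suppose that $i$ rejects $j$ for at
least $2^{-8}p^2$ pairs $(i,j)\in X\times Y$. Then a ladder with at least
$2^{-12}p$ agents can be found in polynomial time.
\end{lemma}

\begin{proof}
Put $\beta=2^{-9}$, and choose $e$ so that at least $\beta p^2$ of the pairs are
$e$-rejections. Let $Y'$ consist of the members of $Y$ that are $e$-rejected by at
least $\beta p/2$ members of $X$. Then $\beta p^2\le|Y'|p+\beta p^2/2$, so
$|Y'|\ge\beta p/2$.

Any $s$ members of $Y'$ receive at least $s\beta p/2$ $e$-rejections from $X$. By
the same counting, at least $\beta p/4$ members of $X$ each $e$-reject at least
$\beta s/4=2^{-11}s$ of them. So for $s=1,\dots,\lfloor\beta p/8\rfloor$ we can
choose an unused $y_s\in Y'$ and then a suitable unused $x_s\in X$, as fewer than
$2s\le\beta p/4$ agents have been used.

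A single $e$-rejection is a ladder with $t=1$. We therefore obtain
$t\ge\max\{1,\lfloor\beta p/8\rfloor\}\ge\beta p/16$, and $2t\ge2^{-12}p$.
\end{proof}

A \emph{block} of size $b$ is a pair $(X,Y)$ of $b$-element subsets of $V$ such
that every member of $X$ rejects every member of $Y$. For existence alone, we
could apply Lemma~\ref{lem:ladder} to a largest block. The next lemma gives a
faster substitute.

\begin{lemma}\label{lem:search}
Suppose that there is at least one rejection. One can find $p\ge1$ and sets
$X,Y\subseteq V$ of size $p$, with at least $p^2/2$ rejections from $X$ to $Y$,
such that every block has size at most
\[
N=\max\{2p,\lfloor2^{-T}\nu\rfloor\}.
\]
Up to polynomial factors, this takes time $n^{O(T)}$ deterministically, or time
$2^{O(T^2)}$ if the bound on blocks may fail with probability $e^{-2n}$.
\end{lemma}

\begin{proof}
For $S\subseteq V$, let $X(S)$ be the set of agents who reject at least half of
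$S$, and let $p(S)=\min\{|S|,|X(S)|\}$. Take any $p(S)$ agents of $X(S)$, and the
$p(S)$ members of $S$ whom they reject most often. At least half of the resulting
pairs are rejections.

A \emph{trial} draws agents $i_1,\dots,i_T$ independently and uniformly from $V$.
For $0\le t\le T$, it examines the set $S_t$ of agents rejected by all of
$i_1,\dots,i_t$, where $S_0=V$. We return the pair of sets with the largest
$p(S_t)$ over all trials, or a single rejection if all these numbers are zero.

Let $(X^*,Y^*)$ be a largest block, of size $b$. We may assume $b>2^{-T}\nu$, and
it suffices to meet a set $S$ with $p(S)\ge b/2$. Suppose that $S_t\supseteq Y^*$
and $p(S_t)<b/2$. Then $|X(S_t)|<b/2$, so the next draw lies in
$X^*\setminus X(S_t)$ with probability more than $2^{-T-1}$. After such a draw,
$S_{t+1}\supseteq Y^*$ and $|S_{t+1}|<|S_t|/2$. This cannot happen $T$ times in a
row, since $b>2^{-T}\nu$. Hence a trial succeeds with probability at least
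$2^{-T(T+1)}$. We either run $2n\cdot2^{T(T+1)}$ trials or enumerate all $\nu^T$
sequences of draws.
\end{proof}

\subsection{The order and the planned bundles}

If there are no rejections, we give each $j\in V$ the planned bundle $B_j$ and
order $V$ arbitrarily. Otherwise we first choose a set $F\subseteq V$, called the
\emph{tail}.
\begin{itemize}
\item If there are at least $2^{-8}\nu^2$ rejections, let $F$ be the ladder given
by Lemma~\ref{lem:ladder} for $X=Y=V$. Then $|F|\ge\eta\nu$.
\item Otherwise apply Lemma~\ref{lem:search}. If $N=2p$, let $F$ be the ladder
that Lemma~\ref{lem:ladder} gives for the sets found. If $N>2p$, let $F$ be any
$N$ agents, and postpone them. This is allowed because then $N\le2^{-T}\nu$. In
both cases $|F|\ge2^{-13}N$.
\end{itemize}
Next we choose the \emph{pool} $Q$ and the \emph{reserve} $Z$. If $|F|\ge\eta\nu$,
both are empty. Otherwise they come from the following lemma. Two agents are
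\emph{in conflict} if at least one of them rejects the other.

\begin{lemma}\label{lem:reserve}
If $|F|<\eta\nu$, one can find in polynomial time disjoint sets
$Q,Z\subseteq V\setminus F$ with $4N\le|Z|\le8N$ and $|Q\cup Z\cup F|\ge\nu/2$,
such that each member of $Q\cup Z$ is in conflict with at most $N$ members of $Z$.
\end{lemma}

\begin{proof}
We are in the second case above, so there are fewer than $2^{-8}\nu^2$ rejections
and $N\le2^{13}|F|<\nu/16$. The set $V'=V\setminus F$ has size
$\nu'\ge\nu/2>8N$.

Let $E(X,Y)$ count the ordered pairs in $X\times Y$ that are in conflict. Then
$E(V',V')\le2^{-7}\nu^2\le(\nu')^2/32$. For a uniformly random set
$Z_0\subseteq V'$ of size $z=8N$, it follows that
\[
\mathbb E\left[\frac{E(Z_0,Z_0)}{z^2}+\frac{E(V',Z_0)}{z\nu'}\right]\le\frac1{16}.
\]
By the method of conditional expectations, we find a set $Z_0$ for which the
quantity in brackets is at most $1/16$.

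Call a member of $V'$ \emph{fit} if she is in conflict with at most $N=z/8$ members
of $Z_0$. By Markov's inequality, at least half of $Z_0$ and at least half of $V'$
are fit. Let $Z$ consist of the fit members of $Z_0$, and $Q$ of all other fit
agents.
\end{proof}

The agents of $V\setminus(Q\cup Z\cup F)$ form the \emph{front}. In every case, at
least $\eta\nu$ agents of $V$ are outside the front. The groups arrive in the
following order, with the following planned bundles.
\begin{center}
\begin{tabular}{lll}
\hline
Group & Planned bundle of $j$ & Tokens\\
\hline
Front & $D_j$ and all tokens of column $j$ & $3w$\\
Pool & $B_j$ & $2w$\\
Reserve & $B_j$ without some $\Delta+2$ tokens & $2w-\Delta-2$\\
Tail (ladder of type $e$), $j=y_s$ & $D_j\cup W_j^e$ & $w$\\
Tail (ladder of type $e$), $j=x_s$ & $D_j\cup W_j^e$ without some $8$ tokens & $w-8$\\
\hline
\end{tabular}
\end{center}
A ladder arrives in the order $x_t,y_t,\dots,x_1,y_1$, and the order within each
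other group is arbitrary. A postponed tail gets its order and its bundles from
later stages. In either case, a tail bundle has at most $w$ tokens of the present
stage.

\subsection{Analysis of the guarantee}

\begin{lemma}\label{lem:stage}
Suppose that at the start of the stage the remaining items are exactly those in
the planned bundles of the remaining agents. If Lemma~\ref{lem:search} was used,
suppose also that its bound on blocks holds. Then there are menus under which,
however ties are broken, the agents served in the stage take exactly their planned
bundles, up to a permutation, and each such agent $i$ obtains at least $d_i$.
\end{lemma}

\begin{proof}
Bundles planned for agents outside $V$ are always displayed unchanged.
By~\eqref{eq:up}, they are worth at most $d_i+1$ to each $i\in V$. Every menu below
offers the arriving agent at least $d_i+w-9$, so these bundles are never taken.

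If there are no rejections, we display the remaining planned bundles unchanged.
Every $B_j$ with $j\in V$ is worth at least $d_i+2w-\Delta$ to every $i\in V$, and
we are done.

Now assume that there are rejections. To \emph{steer} agent $i$ to a planned bundle
$A$, we apply Lemma~\ref{lem:steer} to $A$ and the other remaining bundles planned
for $V$, which we call its \emph{rivals}. This works if $v_i(A)$ exceeds the
average value of the rivals by more than $1$. Agent $i$ then takes $A$, and we
restore the rivals to their planned form.

\medskip\noindent\textbf{Phase 1: the front.}
We steer each front agent $i$ to her own bundle, which is worth at least
$d_i+3w-1$. At least an $\eta$ fraction of its rivals have at most $2w$ tokens.
By~\eqref{eq:up}, their average value is at most $d_i+3w+1-\eta w$. Steering works
because $\eta w>3$.

If $Q=Z=\emptyset$, we go directly to Phase~4.

\medskip\noindent\textbf{Phase 2: the pool.}
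We display the remaining planned bundles unchanged. We claim that every pool agent
takes a pool bundle or a reserve bundle, and that at most $N$ of them take reserve
bundles.

Suppose that this holds before agent $i$ arrives. At most $N$ reserve bundles are
gone, she rejects at most $N$ members of $Z$, and $|Z|\ge4N$. So the bundle of some
reserve agent whom she does not reject is still available. It is worth at least
\begin{equation}\label{eq:reserve}
d_i+2w-2\Delta-2>d_i+w+1.
\end{equation}
Thus she obtains at least this much, and by~\eqref{eq:up} she does not take a tail
bundle.

Every reserve bundle is worth at most $d_i+2w-\Delta-1$ to her, again
by~\eqref{eq:up}. So she takes one only if she rejects every $j\in Q$ whose bundle
is still available. Suppose that she is the $(N+1)$-st pool agent to do so. Since
$N$ earlier pool agents took reserve bundles, at least $N+1$ pool bundles are still
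available. They were also available to those $N$ agents. Hence all $N+1$ agents
reject all the owners of these bundles. This gives a block of size $N+1$, a
contradiction.

\medskip\noindent\textbf{Phase 3: the reserve.}
Exactly $|Z|$ pool and reserve bundles remain, and at most $N$ of them are pool
bundles. Join $i\in Z$ to one of these bundles if she does not reject its owner.
By Lemma~\ref{lem:reserve}, each bundle is joined to all but at most $N$ agents.
Each agent is joined to all but at most $N$ reserve bundles and $N$ pool bundles.
All degrees are therefore at least $|Z|-2N\ge|Z|/2$, and Hall's theorem gives a
perfect matching.

We steer each $i\in Z$ to her matched bundle. As in~\eqref{eq:reserve}, it is worth
at least $d_i+2w-2\Delta-2$. The fraction of tail bundles among its rivals is at
least
\[
\frac{|F|}{|F|+8N}\ge\frac1{1+2^{16}}\ge\eta.
\]
So the rivals have average value at most $d_i+2w+1-\eta w$. Steering works because
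$\eta w>2\Delta+4$.

\medskip\noindent\textbf{Phase 4: the tail.}
If the tail is postponed, the stage is over. Otherwise we steer each agent $i$ of
the ladder to her own bundle. Each rival is worth at most $d_i+w+1$.

If $i=x_s$, her bundle is worth at least $d_i+w-9$. It has $2s-1$ rivals. At least
$2^{-11}s$ of them fall short of $d_i+w+1$ by more than $\Delta/2$. Their average
value is thus at most $d_i+w+1-2^{-13}\Delta=d_i+w-15$, and steering works.

If $i=y_s$ with $s\ge2$, her bundle is worth at least $d_i+w-1$. Half of its rivals
have $w-8$ tokens. Their average value is thus at most $d_i+w-3$, and steering
works. Finally, the bundle of $y_1$ has no rivals, so she takes it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The order and the planned bundles do not depend on any pick, so they can be
computed in advance. Every stage serves at least one agent, so there are at most
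$n$ stages. The randomized searches therefore all succeed with probability at
least $1-ne^{-2n}\ge1-e^{-n}$. Everything else takes polynomial time.

It remains to place the items that lie in no planned bundle. If $\gamma_i=0$ for
all $i$, any mechanism has loss at most $1+kL$. Otherwise we add all these items to
one favorite part of the very first agent, in her menu from
Lemma~\ref{lem:stage}. If she belongs to the front, that part was already her
unique favorite. If not, the added items include a token of her own column, which
she values positively, so the enlarged part is her unique favorite. In both cases
she removes all the unplanned items, and the process continues as analyzed.

By Lemma~\ref{lem:stage} and induction over the stages, each agent $i$ with
$\gamma_i>0$ obtains at least $v_i(D_i)$, where $D_i$ is defined by the stage that
serves her. This set contains all of column $i$ below her window. By
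Lemma~\ref{lem:window}, in the original units she obtains at least $\prop_i-1-kL$.
Agents with $\gamma_i=0$ meet this bound trivially. The loss is thus at most
$1+k^2R=O(1+(\log n)/T)$.
\end{proof}

Taking $T=\lfloor\log n\rfloor+1$ gives $R=1$ and proves Theorem~\ref{thm:main}
with $c=1+k^2$. For $n\ge2$, taking $T=\lceil\sqrt{\log n}\,\rceil$ and using the
randomized search proves Theorem~\ref{thm:poly}. The case $n=1$ is trivial.

\section{Impossibility of a better guarantee for imposed orders}\label{sec:lower}

Here we prove Theorem~\ref{thm:lower}.

\subsubsection*{Construction and proof overview}

Let $n_0$ be the power of two with $n_0<n\le2n_0$, and let $q$ be the largest power
of two with $27q\le\log n_0$. Then $q\ge1$ and $54q\ge\log n_0+1\ge\log n$.

There are $8q$ types of items, with $n_0/8$ items of each type, and one extra item
$g^*$. For each set $S$ of $4q$ types there is a \emph{selective} agent. She values
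the items whose type is in $S$ at $1$ and all others at $0$, so her share is
\[
\frac{4q\cdot n_0/8}{n}\ge\frac q4\ge\frac{\log n}{216}.
\]
There are fewer than $2^{8q}$ selective agents, and they arrive last. Every other
agent values $g^*$ at $1$ and everything else at $0$.

The first agent takes the part containing $g^*$. After that, the non-selective
agents are indifferent among all parts, so an adversary controls their choices. We
show that the adversary can remove all items of at least $4q$ types before any
selective agent arrives.

The adversary starts when $n_0$ agents remain. If $r$ agents remain, a
\emph{halving} consists of the next $r/2$ arrivals. Its effect is to round an
average down to an integer.

\begin{lemma}\label{lem:floor}
Suppose that an even number $r$ of agents and the item set $U$ remain. Let $\omega$
give the items non-negative integer weights, and let $p\ge0$ be an integer with
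$\omega(U)/r\le p+\frac12$. If each of the next $r/2$ agents takes a heaviest part,
then afterwards the remaining weight per agent is at most $p$.
\end{lemma}

\begin{proof}
Track the excess $\omega(U)-pr$ as $U$ and $r$ change. While it is positive, a
heaviest part has weight at least $p+1$, so each pick lowers the excess by at least
$1$. Once it is non-positive it stays so, because removing a heaviest part does not
raise the average. The initial excess is at most the number of picks.
\end{proof}

The \emph{mass} $\mu(S)$ of a set $S$ of types is the current number of items with
type in $S$, divided by the current number of agents. The adversary can halve an
upper bound on the mass while giving up only a few types.

\begin{lemma}\label{lem:level}
Let $p=q2^{-h}\ge1$, where $h\ge0$ is an integer, and let $A$ be a set of types
with $\mu(A)\le p$. Provided enough indifferent agents remain, the adversary can,
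within $2.8p(h+2)+1$ halvings, obtain a set $S\subseteq A$ with
$|A\setminus S|<2p$ and $\mu(S)\le p/2$.
\end{lemma}

\begin{proof}
We start with $S=\emptyset$ and maintain
\begin{equation}\label{eq:mass}
\mu(A)+\mu(S)\le p.
\end{equation}
While $u=|A\setminus S|$ is at least $2p$, add to $S$ the $\lfloor u/(2p)\rfloor$
types of least mass in $A\setminus S$. Their total mass is at most
$\mu(A)/(2p)\le\frac12$. Then restore~\eqref{eq:mass} by one halving, using
Lemma~\ref{lem:floor} with weight $2$ for types in $S$, weight $1$ for types in
$A\setminus S$, and weight $0$ otherwise.

Initially $u\le8q$, and each iteration multiplies $u$ by at most $1-1/(4p)$. So the
number of iterations is at most
\[
4p\ln\frac{8q}{2p}+1=4p(h+2)\ln2+1\le2.8p(h+2)+1.
\]
At the end, $2\mu(S)\le\mu(A)+\mu(S)\le p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
When $n_0$ agents remain, the set of all types has mass at most $q$. Apply
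Lemma~\ref{lem:level} for $h=0,1,\dots,\log q$, each time to the set produced by
the previous application. Fewer than $\sum_{h\ge0}2q2^{-h}=4q$ types are given up.
We are left with a set of more than $4q$ types whose mass is at most $\frac12$. One
more halving, using Lemma~\ref{lem:floor} with $p=0$ and weight $1$ on exactly
these types, removes all their items.

Since $\sum_{h\ge0}(h+2)2^{-h}=6$, the total number of halvings is at most
$16.8q+(\log q+1)+1\le19q$. So at least $n_0 2^{-19q}\ge2^{8q}$ agents remain, and
all the agents used were indeed non-selective. Some selective agent values only the
exhausted types, and she obtains value $0$.
\end{proof}

\begin{remark}[Dependence on the position]
For mechanisms that do not know the order, the bound of Theorem~\ref{thm:any} is
tight up to a constant factor at every position $i$ with $n/r\ge2^{28}$, where
$r=n-i+1$. To see this, let $q$ be the largest power of two with
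$27q\le\log(n_0/r)$. When the adversary has finished, at least $r2^{8q}$ agents
remain. The selective agent whose types are exhausted can then be sent in position
$i$, and she loses at least $q/4=\Omega(\log(n/r))$.
\end{remark}

\section{Directions for future work}

\begin{description}
\item[Polynomial time.] Can an order with constant loss be found in polynomial
time? Lemma~\ref{lem:search} is the only step of our construction that takes
longer.
\item[The best constant.] Does every instance have an order with loss at most $1$,
as is possible when bundles are assigned?
\item[Imposed orders with large shares.] Suppose that the order is imposed and
known, and that all shares are at least logarithmic or all values are positive. We
do not improve the $O(\log n)$ rate of~\cite{GJSZ} in this case, and our lower
bound does not cover it. Whether constant loss is possible there remains open.
\end{description}

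\begin{thebibliography}{GJSZ26}

\bibitem[ABR19]{ABR}
E.~R. Arunachaleswaran, S.~Barman and N.~Rathi.
Fair division with a secretive agent. In \emph{AAAI}, 2019. arXiv:1811.10859.

\bibitem[BLV22]{BLV}
N.~Bansal, A.~Laddha and S.~Vempala.
A unified approach to discrepancy minimization. In \emph{APPROX/RANDOM}, 2022.

\bibitem[BSS12]{BSS}
J.~Batson, D.~A. Spielman and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[DS03]{DS}
B.~Doerr and A.~Srivastav.
Multicolour discrepancies. \emph{Combin. Probab. Comput.}, 12(4):365--399, 2003.

\bibitem[FS97]{FS}
U.~Feige and M.~Seltser.
On the densest $k$-subgraph problem. Technical report, Weizmann Institute of
Science, 1997.

\bibitem[FS11]{FoxS}
J.~Fox and B.~Sudakov.
Dependent random choice. \emph{Random Structures Algorithms}, 38:68--99, 2011.

\bibitem[GJSZ26]{GJSZ}
S.~Gupta, P.~Jain, S.~Seetharaman and M.~Zehavi.
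When agents choose bundles autonomously: guarantees beyond discrepancy.
arXiv:2602.11330, 2026.

\bibitem[LM15]{LM}
S.~Lovett and R.~Meka.
Constructive discrepancy minimization by walking on the edges.
\emph{SIAM J. Comput.}, 44(5), 2015.

\bibitem[LRR17]{LRR}
A.~Levy, H.~Ramadas and T.~Rothvoss.
Deterministic discrepancy minimization via the multiplicative weight update
method. In \emph{IPCO}, 2017. arXiv:1611.08752.

\bibitem[MM26]{MM}
P.~Manurangsi and R.~Meka.
Tight lower bound for multicolor discrepancy. In \emph{SOSA}, pages 266--274, 2026.

\bibitem[MS22]{MS}
P.~Manurangsi and W.~Suksompong.
Almost envy-freeness for groups: improved bounds via discrepancy theory.
\emph{Theoret. Comput. Sci.}, 930:179--195, 2022.

\bibitem[PV23]{PV}
L.~Pesenti and A.~Vladu.
Discrepancy minimization via regularization. In \emph{SODA}, 2023.

\bibitem[SSCK26]{SSCK}
A.~Shekhovtsov, G.~Sokolov, M.~Cherniavskii and A.~Kupavskii.
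Nearly tight bounds for proportional group fair divisions and one-sided
discrepancy. arXiv:2609.03682, 2026.

\end{thebibliography}

\appendix

\section{Multicolor discrepancy with row-dependent bounds}\label{app:disc}

Lemma~\ref{lem:disc} follows by standard arguments, which we include for
completeness. We use Theorem~1 of~\cite{LRR}, applied to the vectors $\pm a_\ell$
and rescaled to the cube $[0,1]^f$. As there, running time counts arithmetic
operations.

\begin{proposition}[\cite{LRR}]\label{prop:partial}
There is an absolute constant $K_0$ with the following property. Let $f\ge128$,
$a_1,\dots,a_s\in\mathbb R^f$ and $x\in[0,1]^f$, and let
$\lambda_1,\dots,\lambda_s\ge0$ satisfy $\sum_\ell e^{-\lambda_\ell^2/16}\le f/64$.
Then a deterministic polynomial-time algorithm finds $x'\in[0,1]^f$, with at least
$f/2$ coordinates in $\{0,1\}$, such that
$|\langle a_\ell,x'-x\rangle|\le K_0\lambda_\ell\|a_\ell\|_2$ for all $\ell$.
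\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
We first find, for any $\rho\in[0,1]$, a set $S\subseteq U$ with
$|u_\ell(S)-\rho\,u_\ell(U)|=O(\sqrt\ell)$ for all $\ell$. Start from the vector
whose coordinates all equal $\rho$. While $f\ge128$ coordinates are fractional,
apply Proposition~\ref{prop:partial} to them, with $a_\ell$ the restriction of
$u_\ell$ and
\[
\lambda_\ell=
\begin{cases}
0&\text{if }\ell\le f/128,\\
\sqrt{32\ln(128\ell/f)}&\text{otherwise.}
\end{cases}
\]
The hypothesis holds because
\[
\sum_\ell e^{-\lambda_\ell^2/16}
\le\int_0^\infty\min\Bigl\{1,\Bigl(\frac f{128y}\Bigr)^2\Bigr\}\,dy=\frac f{64}.
\]
A round adds no error for $u_\ell$ if $f\ge128\ell$. Otherwise it adds at most
$K_0\sqrt{32f\ln(128\ell/f)}=O((\ell f)^{1/4})$. Since $f$ at least halves in each
round, these errors sum to $O(\sqrt\ell)$. Rounding the last coordinates
arbitrarily adds less than $128$.

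Now split recursively. A set that is to be cut into $r'\ge2$ parts is divided using
$\rho=\lfloor r'/2\rfloor/r'$, and its two sides are cut into $\lfloor r'/2\rfloor$
and $\lceil r'/2\rceil$ parts. Passing to a side with $r''$ parts changes the value
of $u_\ell$ per part by $O(\sqrt\ell)/r''$. Along any branch, the numbers $r''$
shrink by a factor of at least $3/2$ at each step and end at $1$, so their
reciprocals sum to at most $3$. Every final part is therefore within
$O(\sqrt\ell)$ of $u_\ell(U)/r$.
\end{proof}

\end{document}
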